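\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cs}{c_{\mathrm{so}}}
\newcommand{\cu}{c_{\mathrm{uso}}}
\newcommand{\cc}{c_{\mathrm{cm}}}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\osc}{\operatorname{osc}}
\allowdisplaybreaks
\title{Control limit policies under imperfect maintenance in a network of identical assets that generates its own opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The failure of one asset in a network is an opportunity to maintain the others. Drent, Kapodistria and Resing model these opportunities by an exogenous Poisson process. For a single asset with periodic scheduled visits and imperfect repair, they show that the optimal policy is a control limit on the time until the next visit. We extend their theorem to a network of $n$ identical assets in which every failure is an opportunity for all other assets, so that the opportunities depend on the policy. We assume that scheduled maintenance costs no more than unscheduled maintenance.

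For every choice of the other parameters, an all-or-nothing rule with one control limit for each number of defective assets is average cost optimal for $n\le2$ and for all sufficiently large $n$. Under perfect repair or equal preventive costs it is optimal for every $n$. An example shows that exceptional network sizes can otherwise occur. In a large network that uses unscheduled opportunities, with imperfect repair and unequal costs, the limits increase strictly with the number of defective assets and lie within $O(1/n)$ of an explicit constant. Using that constant as the only limit has relative excess cost $O(n^{-2})$.
\end{abstract}

\section{Introduction}
When a turbine in a wind park breaks down, the crew that repairs it can service other turbines on the same trip. The owner thus has two kinds of opportunities for preventive maintenance: {\em scheduled} ones, at times $\tau,2\tau,\ldots$, and {\em unscheduled} ones, created by failures. At either kind, maintenance may be {\em imperfect} and leave the asset as it was.

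Drent, Kapodistria and Resing \cite[Theorem 1]{DKR} determine the optimal policy for one asset when unscheduled opportunities arrive as a Poisson process. If such opportunities are worth using at all, a defective asset should take one exactly when the next scheduled visit is far enough away. The Poisson process stands in for the rest of the network, and it leaves out a feedback: maintaining an asset prevents a failure, and so removes an opportunity for the others. The conclusion of \cite{DKR} names a model of the joint condition of the assets as the most important direction for further work. Three questions arise.
\begin{itemize}
\item[(i)] Is a control limit still optimal when opportunities come from actual failures?
\item[(ii)] How does the limit depend on the condition of the network?
\item[(iii)] What does it cost to ignore this dependence?
\end{itemize}

\paragraph{Main contributions}\mbox{}\\
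We study $n$ identical assets that share all opportunities, with scheduled maintenance no dearer than unscheduled maintenance. We also allow a Poisson stream from outside, so that $n=1$ is the model of \cite{DKR}. (1) For any values of the other parameters, we prove that the control limit structure holds for all but finitely many $n$, always including $n=1,2$. It holds for every $n$ if repair is perfect or the two preventive costs are equal. We also show that exceptional sizes exist. (2) For every $n$, we determine the optimal action at scheduled opportunities and show that unscheduled ones should be declined below the single-asset limit. (3) For large $n$, we order the limits, locate them up to $O(1/n)$, and show that one explicit limit costs the whole network only $O(1/n)$ per time unit more than the optimum.

\paragraph{Outline of this paper}\mbox{}\\
Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} defines the model. The results are in Section \ref{sec:opt} and the remaining questions in Section \ref{sec:con}. The longer proofs are in the appendices.

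\section{Literature review}\label{sec:lit}
Each asset follows the delay time model of Christer \cite{Chr}, and repairs follow the $(p,q)$-rule of Nakagawa \cite{Nak}. Scheduled and unscheduled opportunities are combined in \cite{Zhu,Pop}, where prescribed threshold policies for one component are evaluated and tuned. K\'alosi, Kapodistria and Resing \cite{Kal} obtain the optimal time-dependent limit under perfect repair, and \cite{DKR} adds imperfect repair. These two papers are the closest to ours. In all four, the opportunities are exogenous.

Multi-component models are surveyed in \cite{JS}. Their optimal policies can be complicated \cite{HL,Oz}, which motivates the study of simple policy classes, for instance for identical components with a doubtful state \cite{DV} and for load-sharing systems \cite{LS}. State-dependent degradation thresholds are shown to be optimal for networks with a shared setup cost in \cite{Ver}. We know of no earlier determination of the optimal policy in which the time until a scheduled visit interacts with opportunities generated by the controlled assets.

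Several of our tools have precedents. The invariance argument is Nagumo's \cite{Nag}. Markov chains with binomial transitions are analysed through $q$-series in \cite{EK} and through duality in \cite{HP}. If every opportunity is used, the number of defective assets is a discrete relative of the TCP window size process, for which $q$-series appear in \cite{GRZ} and total variation estimates in \cite{Bar}. We prove the versions that we need.

\section{Model description}\label{sec:model}
There are $n$ fully observed assets. Independently of the others, each moves from state $2$ (perfect) to state $1$ ({\em defective}) at rate $\mu_2>0$, and fails from state $1$ at rate $\mu_1>0$. A failed asset is at once restored to state $2$ at cost $\cc$.

Scheduled opportunities (SOs) occur at $\tau,2\tau,\ldots$. Every failure is an unscheduled opportunity (USO) for the other $n-1$ assets. Further USOs, for all $n$ assets, arrive from outside as a Poisson process of rate $\lambda\ge0$. At an opportunity the owner selects a set of assets for preventive maintenance (PM), paying $\cs$ per asset at an SO and $\cu$ per asset at a USO. Each selected asset independently moves to state $2$ with probability $p\in(0,1]$ and is unchanged with probability $q=1-p$. Throughout, $0<\cs\le\cu<\cc$.

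We minimize the long-run expected cost per time unit over all non-anticipating policies. PM in state $2$ has no effect, so an action is the number $j$ of defective assets to maintain. We write $k$ for the number of defective assets, counted after any corrective replacement, and $t$ for the time until the next SO. The {\em control limit policy} with limits $t_1,\ldots,t_n\in[0,\tau]$ maintains all defective assets at every SO. At a USO it maintains all $k$ of them if $t\ge t_k$, and none otherwise.

\section{Optimal policy}\label{sec:opt}
We first give the structure of the optimal policy and then compare its cost with that of an explicit rule. Put
\[
\mu=\mu_1+\mu_2,\qquad \delta=\cu-\cs,\qquad \kappa=\mu_1\cc-\frac{\mu\cu}{p},\qquad
t^\circ=\frac1\mu\ln\Big(1+\frac{\mu\delta}{\kappa}\Big),
\]
with $t^\circ=\infty$ if $\kappa\le0$. Let $D$ be the unique solution on $[0,\tau]$ of
\begin{equation}\label{scalar}
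D'=\kappa-\mu D-\lambda pD^+,\qquad D(0)=qD(\tau)-\delta .
\end{equation}
For $\tau>t^\circ$, put $\hat t=\min\{t:D(t)\ge0\}$. This is the single-asset limit of \cite{DKR}, and $\hat t\le t^\circ$; see Appendix \ref{app:small}. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on every parameter except $n$.

\subsection{Average cost criterion}
Let $B_j$ be binomial with parameters $(j,p)$. For a vector $f=(f_0,\ldots,f_n)$ and $0\le j\le k$, put $T_jf_k=\E f_{k-B_j}$. The optimality equations for the relative values $V_k(t)$ are
\begin{align}
V_k'={}&-g+(n-k)\mu_2(V_{k+1}-V_k)+k\mu_1\Big(\cc+\min_{j\le k-1}\{j\cu+T_jV_{k-1}\}-V_k\Big)\nonumber\\
&+\lambda\Big(\min_{j\le k}\{j\cu+T_jV_k\}-V_k\Big),\label{hjb}\\
V_k(0)={}&\min_{j\le k}\{j\cs+T_jV_k(\tau)\}.\label{so}
\end{align}
Here and below, terms with a zero coefficient are omitted.

\begin{proposition}\label{prop:oe}
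Equations \eqref{hjb}--\eqref{so} have a solution $(V,g)$, unique up to a constant added to $V$. The optimal average cost is $g$, and every policy that selects minimizers is optimal.
\end{proposition}
The proof is in Appendix \ref{app:oe}. We call an action {\em optimal} if it is a minimizer.

\begin{theorem}\label{thm:main}
Fix all parameters other than $n$.
\begin{itemize}
\item[(i)] Let $n\ge1$. If $\mu_1\cc\le\mu\cs/p$, it is optimal never to perform PM. Otherwise it is optimal to maintain all defective assets at every SO and, if $\tau\le t^\circ$, to do nothing at USOs.
\item[(ii)] Let $\tau>t^\circ$. There is an $n_0$ such that a control limit policy with $t_1\le\cdots\le t_n$ is optimal for $n\in\{1,2\}$ and for all $n\ge n_0$. For $n=1$, the limit is $\hat t$.
\item[(iii)] In (ii), if $p=1$ or $\delta=0$, one can take $n_0=1$ and $t_1=\cdots=t_n=t^\circ$. If $p<1$ and $\delta>0$, then for $n\ge n_0$
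\[
t^\circ-C/n\le t_1<t_2<\cdots<t_n<t^\circ .
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendices \ref{app:bell} and \ref{app:main}.\end{proof}

The case $n=1$ gives Theorem 1 and Proposition 2 of \cite{DKR}.\footnote{The condition $\tau>t^\circ$ reads $\mu_1\cc>\mu\big(\cu/p+\delta/(e^{\mu\tau}-1)\big)$. The arXiv version of \cite{DKR} prints a minus sign before the last fraction. The expression for $F_1(\tau)-F_2(\tau)$ in Case (ii) of its proof gives the plus sign.} The ordering in (iii) says that a network with {\em more} defective assets stops using USOs {\em earlier} in the cycle. Intuitively, many defects promise another opportunity soon, which makes each of them less urgent.

The next theorem restricts the optimal action at USOs for every network size.

\begin{theorem}\label{thm:all}
Let $\tau>t^\circ$ and $n\ge1$. It is optimal to do nothing at a USO with $t<\hat t$. If $\lambda=0$ and $\hat t>0$, it is optimal to maintain all defective assets at a USO with $t\ge t^\circ$.
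\end{theorem}
\begin{proof}See Appendix \ref{app:all}.\end{proof}

For $\lambda=0$, Equation \eqref{scalar} gives $\hat t=\frac1\mu\big(\ln\frac{p+\mu\delta/\kappa}{1-qe^{-\mu\tau}}\big)^+$. Take the lithography example of \cite{DKR}, with $\cs=26500$, $\cu=28800$, $\cc=75500$, $\mu_1=\mu_2=0.31$ and $\tau=1$, and let $p=0.9$ and $\lambda=0$. Then $\hat t\approx0.512$ and $t^\circ\approx0.543$, and the optimal action outside this interval is known for every $n$.

The restriction on $n$ in Theorem \ref{thm:main}(ii) cannot be removed.

\begin{proposition}\label{prop:ex}
There are parameters with $\lambda=0$ and $\tau>t^\circ$, and a size $n$, for which no optimal policy maintains either all or none of the defective assets at every USO.
\end{proposition}
\begin{proof}See Appendix \ref{app:ex}.\end{proof}

\subsection{Long-run rate of cost per time unit}
\begin{theorem}\label{thm:cost}
Let $\tau>t^\circ$, and let $g^\circ$ be the average cost of the control limit policy with all limits equal to $t^\circ$. Then $g^\circ-g\le C/n$ and $g^\circ/g\le1+C/n^2$.
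\end{theorem}
\begin{proof}
By Theorem \ref{thm:main} we may assume that $p<1$, $\delta>0$ and $n$ is large. The policy then selects optimal actions except at USOs with $t\in[t_1,t^\circ)$, an interval of length $O(1/n)$. There it misses the minimum by at most $Ck/n$, by \eqref{ident} and \eqref{apriori}.

Let $X$ be the number of defective assets. When $t=t^\circ$, every opportunity has been used for a time $\tau-t^\circ$, so $\E X^2=O(n)$ by Lemma \ref{lem:mix}. This bound persists on the interval, where new defects are dominated by a Poisson variable of bounded mean. USOs occur at rate $\mu_1X+\lambda$, so \eqref{regret} gives
\[
g^\circ-g\le Cn^{-2}\sup_{t_1\le t\le t^\circ}\E[X(\mu_1X+\lambda)]=O(1/n).
\]
Under any policy, an asset spends at least a fraction $\mu_1/\mu$ of the time in state $2$, and removing a defect costs at least $\cs$. Hence $g\ge n\cs\mu_1\mu_2/\mu$.
\end{proof}

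\section{Conclusion}\label{sec:con}
For identical assets that share all opportunities, the control limit structure of \cite{DKR} holds without the Poisson approximation, apart from finitely many network sizes for each choice of the other parameters. Our proof uses compactness and gives no explicit value of $n_0$. At exceptional sizes partial maintenance can be necessary, and we do not know whether the optimal number of maintained assets is then always monotone in $t$. Non-identical assets, the case $\cs>\cu$ and the deferral of scheduled visits are not treated here.

\appendix
\section{Optimality equations}\label{app:oe}
\begin{proof}[Proof of Proposition \ref{prop:oe}]
Let $\Phi$ apply the minimization \eqref{so} to a vector and then solve the Lipschitz system \eqref{hjb}, with $g=0$, over $[0,\tau]$. By Dynkin's formula, $\Phi$ is the dynamic programming operator of one period. From any state and under any policy, with probability at least some $\varepsilon>0$ no USO occurs and all assets are defective just before the next SO. Given two vectors, evaluate each under the policy that is optimal for the other. Since all the resulting laws put mass at least $\varepsilon$ on state $n$, and \eqref{so} does not increase the oscillation of a difference,
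\[
\osc(\Phi f-\Phi\tilde f)\le(1-\varepsilon)\osc(f-\tilde f),\qquad \osc f:=\max f-\min f .
\]
So $\Phi$ has a unique fixed point modulo constants, which yields $(V,g)$. Dynkin's formula now gives, for every policy,
\begin{equation}\label{regret}
\E[\text{cost up to time }T]=gT+O(1)+\E\sum(\text{selected term}-\text{minimum})
\end{equation}
as $T\to\infty$. The sum runs over the opportunities up to time $T$, and the terms are those in the minima of \eqref{hjb}--\eqref{so}. It is non-negative, and it vanishes if minimizers are selected.
\end{proof}

We shall use the following consequence: {\em every non-empty closed set that $\Phi$ maps into itself, modulo constants, contains the fixed point}.

\section{Bellman equations for the marginal costs}\label{app:bell}
Write $a=\mu_2$, $b=\mu_1$, $\gamma=\kappa/b$ and $Tf_k=T_kf_k$, and let $\|\cdot\|$ be the maximum norm. Define
\begin{gather*}
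W_k=V_k-k\cu/p,\qquad d_k=W_k-W_{k-1},\qquad MW_k=\min_{j\le k}T_jW_k,\qquad m_k=MW_k-MW_{k-1},\\
G_k=W_k-MW_k,\qquad \Gamma_k=W_k-TW_k,\qquad H_{k,j}=\gamma+T_jW_{k-1}-W_k,\qquad H_k=\min_{j<k}H_{k,j}.
\end{gather*}
An action at a USO is optimal when it minimizes $T_jW_k$. Thus $G_k$ is the gain from the best action, $\Gamma_k$ is the gain from maintaining all $k$ assets, and $H_k=\gamma-G_{k-1}-d_k$.

For $j<k$ put $y_{k,j}=\E d_{k-B_j}$. Then
\begin{equation}\label{ident}
T_jW_k-T_{j+1}W_k=py_{k,j},\quad T_jW_k-T_jW_{k-1}=y_{k,j},\quad T_{j+1}W_k-T_jW_{k-1}=qy_{k,j}.
\end{equation}
So $j=0$ is optimal if $d_1,\ldots,d_k\le0$, and $j=k$ is optimal if $d_1,\ldots,d_k\ge0$. If $j$ is optimal in state $k$ and $j'$ in state $k-1$, then
\begin{equation}\label{mb}
m_k\le\min\{y_{k,j'},qy_{k,j'}\},\qquad m_k\ge y_{k,j}\ \text{ if }j<k,\qquad m_k\ge qy_{k,j-1}\ge0\ \text{ if }j>0 .
\end{equation}
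In particular, $m_k\ge\min\{0,d_k\}$ and $|m_k|\le\max_{i\le k}|d_i|$.

Up to a term independent of $k$, Equation \eqref{hjb} reads
\begin{equation}\label{W}
W_k'=(n-k)ad_{k+1}+kbH_k-\lambda G_k .
\end{equation}
Taking differences gives, with $Y=k-1-B_j$,
\begin{align}
d_k'&=(n-k)a(d_{k+1}-d_k)-ad_k+bH_k+(k-1)b(m_{k-1}-d_k)+\lambda(m_k-d_k),\label{d}\\
H_{k,j}'&=(n-k)a(H_{k+1,j}-H_{k,j})+a\E[(k-Y)d_{Y+1}]+b\E[YH_Y]-kbH_k+\lambda(G_k-\E G_Y).\label{H}
\end{align}
Equation \eqref{d} can also be written as $d'=\kappa+\mathcal Ad-R$, where
\begin{equation}\label{free}
\begin{aligned}
(\mathcal Ad)_k&=-\mu d_k+(n-k)a(d_{k+1}-d_k)+(k-1)b(d_{k-1}-d_k),\\
R_k&=b\big(kG_{k-1}-(k-1)G_{k-2}\big)+\lambda(G_k-G_{k-1}).
\end{aligned}
\end{equation}
If $d(\tau)\ge-\delta/p$ componentwise, then $j=k$ is optimal in \eqref{so}, and
\begin{equation}\label{sod}
W_k(0)=TW_k(\tau)-k\delta,\qquad d_k(0)=qy_{k,k-1}(\tau)-\delta .
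\end{equation}
From now on $\Phi$ acts on difference vectors $d$. Let $d^\circ(t)=\kappa/\mu-(\kappa/\mu+\delta)e^{-\mu t}$. This function is non-positive for $t\le t^\circ$ and vanishes at $t^\circ$, and $d_k\equiv d^\circ$ solves \eqref{d} for $t\le t^\circ$.

We use the following form of Nagumo's principle. Consider finitely many inequalities that are affine in $d$ and smooth in $t$, and that hold strictly at a fixed vector $d^*$. Suppose that wherever all of them hold, each active one has non-negative derivative along \eqref{d}. Then they are preserved. Indeed, adding $\varepsilon(d^*-d)$ to the vector field makes these derivatives positive, and we let $\varepsilon\downarrow0$.

\begin{lemma}\label{lem:inv}
For $\ell\le0$ with $\mu\ell<\kappa$, let $\K_\ell=\{d:\ d_k\ge\ell,\ bH_k\ge a\ell\text{ for all }k\ge1\}$.
\begin{itemize}
\item[(a)] The flow \eqref{d} preserves $\K_\ell$.
\item[(b)] If $\ell=-\delta/p$, the step \eqref{sod} preserves $\K_\ell$.
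\item[(c)] Along \eqref{d}, $\max_kd_k$ is a subsolution of the differential equation in \eqref{scalar}.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\gamma'=\gamma-a\ell/b$. The constraints on $H$ say that $W_{i+1}\le\gamma'+MW_i$ for all $i<n$.

(a) A constant vector slightly above $\ell$ satisfies all constraints strictly. If $d_k=\ell$, then \eqref{d} is non-negative, because $bH_k\ge a\ell$ and every $m_i\ge\ell$. Suppose that $bH_{k,j}=a\ell$, so that $H_k=H_{k,j}$. The first term of \eqref{H} is non-negative. The next three sum to at least $a\ell(\E[k-Y]+\E Y-k)=0$. Finally, $W_k-\E W_Y=\gamma'$ and $MW_k\le\E W_{Y+1}\le\gamma'+\E MW_Y$, whence $G_k\ge\E G_Y$.

(b) Clearly $d_k(0)\ge q\ell-\delta=\ell$. With $W=W(\tau)$ and $N=k-1-B_{k-1}$,
\[
TW_k=\E[W_{N+1}-pd_{N+1}]\le\gamma'+\delta+\E MW_N\le\gamma'+\delta+T_j(TW)_{k-1}.
\]
The last inequality holds because two rounds of PM on prescribed assets commute, so that $T_j(TW)_{k-1}=\E T_JW_N$ for a random $J\le N$. Hence $H_{k,j}(0)\ge\gamma-\gamma'+jp\delta\ge a\ell/b$.

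(c) At a maximizing index, use $H_k\le\gamma-d_k$ and $m_i\le\min\{d_k,qd_k\}$ in \eqref{d}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Part (i), the cases $p=1$ and $\delta=0$, and $n\le2$}\label{app:small}
Put $\ell=-\delta/p$. If $\mu_1\cc\le\mu\cs/p$, that is, $\kappa/\mu\le\ell$, then $d\equiv\kappa/\mu$ is the solution and doing nothing is always optimal. Otherwise Lemma \ref{lem:inv} shows that the solution lies in $\K_\ell$, so it is optimal to maintain all defective assets at SOs. For $n=1$ the solution is therefore $D$, and $D\ge\ell$. By Lemma \ref{lem:inv}(c) and \eqref{sod}, $\Phi$ preserves $\{d\in\K_\ell:d\le D(\tau)\}$, which contains the constant vector $\ell$. Hence, for every $n$,
\begin{equation}\label{cmp}
d_k(t)\le D(t)\qquad\text{for all }k\text{ and }t .
\end{equation}
If $\tau\le t^\circ$, comparison with $d^\circ$ shows in the same way that $\Phi$ preserves $\{d\in\K_\ell:d\le0\}$ and that $d\le d^\circ\le0$. This proves (i).

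From now on $\tau>t^\circ$, so $\kappa>0$. If $p=1$, then $d(0)\equiv-\delta$, so $d\equiv d^\circ$ on $[0,t^\circ]$. As $0\in\K_0$, we have $d\ge0$ afterwards. If $\delta=0$, then $t^\circ=0$ and the solution lies in $\K_0$. This proves the first statement of (iii).

For $n=1$, note that $D'=\kappa>0$ at every zero of $D$. If $D(\tau)\le0$, then \eqref{scalar} would be linear and give $(1-qe^{-\mu\tau})D(\tau)=d^\circ(\tau)>0$. Thus $D(\tau)>0$ and $D(0)\ge-\delta$, and $\hat t\le t^\circ$ is the control limit. Also $D\le\kappa/\mu$, since both parts of \eqref{scalar} preserve this bound.

For $n=2$, put $A=d_1-d_2$. Then $\Gamma_1=pd_1$, $\Gamma_2=p(2d_1-(1+q)A)$, $A(0)=q^2A(\tau)$ and
\[
d_1'=\kappa-\mu d_1-aA-\lambda G_1,\qquad A'=-2\mu A+2bG_1+\lambda(G_2-2G_1).
\]
Where $A\le0$ we have $G_2\ge2G_1$, so $A'\ge-2\mu A$. With the boundary condition this forces $A\ge0$. Hence $y_{2,0}\le y_{2,1}$, so $G_2=\Gamma_2^+\le2G_1$. By \eqref{cmp}, $G_1\le p\kappa/\mu$. The equation for $A$ and its boundary condition now give $A\le bp\kappa/\mu^2$, so $aA\le\kappa/4$. At a zero of $\Gamma_1$, we get $d_1'=\kappa-aA>0$. At a zero of $\Gamma_2$, we have $d_1=(1+q)A/2\ge0$ and
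\[
\Gamma_2'/p=2\kappa-paA+2bq^2d_1+2q\lambda G_1>0 .
\]
So each $\Gamma_k$ changes sign at most once, and upwards. Since $\Gamma_2\le2\Gamma_1$, the limits satisfy $t_1\le t_2$.

It remains to treat large $n$, with $0<p<1$ and $0<t^\circ<\tau$. We first study the network that uses every opportunity. We then show that $\Phi$ preserves a small neighbourhood of its marginal costs, and read off the policy along the way.

\subsection{The network that uses every opportunity}
If all defective assets are maintained at every USO and there are no SOs, their number $X$ is an irreducible chain with generator
\[
\cL f_k=(n-k)a(f_{k+1}-f_k)+kb(Tf_{k-1}-f_k)+\lambda(Tf_k-f_k).
\]

\begin{lemma}\label{lem:mix}
In equilibrium, $\E X^2\le na/(bp)$. For large $n$ and all $t\ge0$, $\osc(e^{t\cL}f)\le Ce^{-ct\sqrt n}\osc f$.
\end{lemma}
\begin{proof}
The drift in state $k$ is at most $na-bpk^2$, which gives the first claim. With Jensen's inequality it also gives $\E X_t\le1/(bpt)+\sqrt{na/(bp)}$ from any state. So, for some $C_0$, we have $X\le C_0\sqrt n$ at time $n^{-1/2}$ with probability at least $1/2$.

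Put $C_1=(C_0+4)/p$, $\nu=C_1\sqrt n$ and $h=\nu/(na)$, and start from $k\le C_0\sqrt n$. Consider paths on $[0,h]$ that consist of $i$ new defects, one failure, and $N-i$ further defects, where $\sqrt n\le i\le N\le2\nu$. Along them, the defect rate and the total event rate are $na+O(\sqrt n)$, and the failure has rate at least $b\sqrt n$. The pattern $(i,N)$ therefore has probability at least
\[
c\,(na)^N\,b\sqrt n\;e^{-\nu}\frac{h^{N+1}}{(N+1)!}\ \ge\ \frac{c'}{\sqrt n}\,e^{-\nu}\frac{\nu^N}{N!}.
\]
Given the pattern, the final state is distributed as $N-i+S_{k+i-1}$, up to a likelihood ratio bounded below, where $S$ is a random walk with Bernoulli$(q)$ steps. Indeed, the displayed bound holds for each outcome of the PM, multiplied by the probability of that outcome.

Let $N$ be Poisson$(\nu)$ and independent of $S$. As $i$ runs from $\lceil\sqrt n\,\rceil$ to $N$, the sequence $N-i+S_{k+i-1}$ falls in steps of $0$ or $1$. With probability tending to one, $N\le2\nu$, the sequence starts above $(C_1-2)\sqrt n$, and it ends below $(q(C_0+C_1)+1)\sqrt n$. These levels are at least $\sqrt n$ apart. Summing over $(i,N)$ gives $\Prob_k(X_h=k')\ge c/\sqrt n$ for every integer $k'$ between them. So the laws of $X$ at time $n^{-1/2}+h$, from all initial states, share a component of mass at least $c$. Iteration finishes the proof.
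\end{proof}

\begin{lemma}\label{lem:w}
Let $w$ solve $\cL w_k+\kappa k=\bar g$ with $\bar g$ constant, and put $z_k=w_k-w_{k-1}$. Then $z$ is non-negative, non-increasing and convex, and $z_1=O(n^{-1/2})$. For fixed $0<\varepsilon<\rho<q$ and large $n$,
\[
z_k\asymp n^{-1},\qquad z_k-z_{k+1}\asymp n^{-2}\qquad(\varepsilon n\le k\le\rho n).
\]
\end{lemma}
\begin{proof}
Let $\phi_i(k)=\binom ki$ and $\Lambda_i=i\mu+\lambda(1-q^i)$. Since $T\phi_i=q^i\phi_i$,
\[
\cL\phi_i=a(n-i+1)\phi_{i-1}-\Lambda_i\phi_i-b(i+1)(1-q^i)\phi_{i+1},\qquad1\le i\le n .
\]
Let $X^*$ have the equilibrium law of the chain with $a$ and $b$ {\em interchanged}, and put $\eta_i=\E\binom{X^*}i/\binom ni$. The same identity for that chain gives
\[
bi\eta_{i-1}=\Lambda_i\eta_i+a(n-i)(1-q^i)\eta_{i+1},\qquad\eta_0=1 .
\]
Write $(q)_i=\prod_{l=1}^i(1-q^l)$. Comparing coefficients of $\phi_1,\ldots,\phi_n$ shows that, up to a constant,
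\[
w=\gamma\sum_{i=1}^n(-1)^{i-1}(q)_{i-1}\,\eta_i\,\phi_i .
\]
Euler's identity $\sum_{l\ge0}x^l/(q)_l=\prod_{l\ge0}(1-xq^l)^{-1}$, at $x=q^i$, gives $(q)_{i-1}=\sum_{l\ge0}\pi_lq^{li}$ with $\pi_l=(q)_\infty/(q)_l>0$. Take a uniform subset of $\{1,\ldots,n\}$ of size $X^*$, and keep each element with probability $q^l$ to obtain a set $J_l$. It contains a given $i$-set with probability $q^{li}\eta_i$. By inclusion and exclusion,
\[
w_k=\gamma\sum_{l\ge0}\pi_l\,\Prob\big(J_l\cap\{1,\ldots,k\}\ne\emptyset\big).
\]
By exchangeability, $(-1)^{r-1}$ times the $r$-th forward difference of this probability is the probability that $J_l$ misses $1,\ldots,k$ and contains $k+1,\ldots,k+r$. Taking $r=1,2,3$ proves the three shape properties.

By Lemma \ref{lem:mix}, $\bar g=\kappa\E X=O(\sqrt n)$. The equation at $k=0$ is $naz_1=\bar g$, so $z_1=O(n^{-1/2})$. Put $\bar\Gamma_k=w_k-Tw_k=p\sum_{j<k}\E z_{k-B_j}$. The equation at $k$ gives $(kb+\lambda)(\gamma-\bar\Gamma_k)=O(\sqrt n)$, so $\bar\Gamma_k=\gamma+o(1)$ for $k\ge\varepsilon n/2$. As $\bar\Gamma_k\ge pkz_k$, the first upper bound follows on this range, and convexity gives the second.

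For the lower bounds, put $k_0=\lfloor\rho n\rfloor$ and fix $\rho'\in(\rho/q,1)$. For $k\ge\rho'n$ and $j<k$, Hoeffding's inequality gives $\E z_{k-B_j}\le z_{k_0}+e^{-cn}$. From $\bar\Gamma_n=\gamma+o(1)$ we get $z_{k_0}\ge c/n$. Summing
\[
\bar\Gamma_k-\bar\Gamma_{k-1}=z_k-q\E z_{k-B_{k-1}}\ge z_n-qz_{k_0}-e^{-cn}
\]
over $\rho'n<k\le n$ gives $z_n\le qz_{k_0}+o(1/n)$. So for $k\le k_0$, convexity yields $z_k-z_{k+1}\ge(z_{k_0}-z_n)/n\ge c/n^2$.
\end{proof}

\subsection{Large networks}
Take any $\tilde z$ with $\|\tilde z-z\|\le n^{-3}$, and let $d(t)$ be the trajectory that defines $\Phi\tilde z$. For large $n$ we have $\tilde z\ge-\delta/p$, so $d(0)$ is given by \eqref{sod}. All estimates below are uniform in $\tilde z$.

\paragraph{Step 1: Before any USO is used.}
Let $f'=\kappa+\mathcal Af$ with $f(0)=d(0)$. The operator $\mathcal A+\mu$ generates one plus the number of defects among $n-1$ assets that receive no PM. Hence
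\[
f_k(t)=d^\circ(t)+qe^{-\mu t}\,\E\tilde z_{1+N_k}.
\]
Here $N_k$ is a sum of independent Bernoulli variables, $n-k$ with mean $q\alpha$ and $k-1$ with mean $q(\alpha+e^{-\mu t})$, where $\alpha=a(1-e^{-\mu t})/\mu$. Changing one summand gives $f_k-f_{k+1}=q^2e^{-2\mu t}\,\E[\tilde z_{1+N}-\tilde z_{2+N}]$, where $N$ is the sum of the other $n-2$.

On $[t^\circ/2,t^\circ]$, both $\alpha$ and $\alpha+e^{-\mu t}$ stay away from $0$ and $1$. Lemma \ref{lem:w} and Hoeffding's inequality give on this interval, uniformly in $k$,
\begin{equation}\label{f}
f_k-d^\circ\asymp n^{-1},\qquad f_k-f_{k+1}\asymp n^{-2}.
\end{equation}
On $[0,t^\circ/2]$ we have $f\le d^\circ+O(n^{-1/2})<0$. Let $t_1$ be the first zero of $f_1$. Then $d=f<0$ on $[0,t_1)$, and $t^\circ-t_1\asymp1/n$. Fix a constant $L$ with $n(t^\circ-t_1)\le L-1$. On $[t^\circ-L/n,t^\circ]$,
\begin{equation}\label{apriori}
f_k'=\kappa+O(1/n),\qquad\|d\|=O(1/n).
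\end{equation}
The first estimate follows from \eqref{f}, and the second from $\|d'\|\le\kappa+Cn\|d\|$ and Gronwall's inequality.

We claim that for large $n$, all $k\ge1$ and all $t\in[t_1,t^\circ]$:
\begin{itemize}
\item[(P1)] No action $0<j<k$ is optimal at a USO in state $k$.
\item[(P2)] If $\Gamma_k=0$, then $\Gamma_k'>0$ and, for $k<n$, $\Gamma_{k+1}<0$.
\item[(P3)] $d_k(t^\circ)>0$ and $H_k(t^\circ)>0$.
\end{itemize}

\paragraph{Step 2: Times close to $t_1$.}
Put $s=n^2(t-t_1)$ and $e=d-f$. As long as $\|e\|\le(s+1)/n^2$, Equations \eqref{f} and \eqref{apriori} give
\[
n^2d_k\le C(s+1)-c(k-1),\qquad n^2|d_k|\le C(s+k).
\]
Since $\E[k-1-B_j]\ge q(k-1)$ for $j<k$, all $y_{k,j}$ are negative once $k>C(s+1)$, and then $G_k=0$. For $k=O(s+1)$ we have $|G_k-G_{k-1}|=|d_k-m_k|\le C(s+1)/n^2$. Thus $\|R\|\le C(s+1)^2/n^2$ in \eqref{free}. Now $e'=\mathcal Ae-R$, and $\mathcal A$ generates a contraction semigroup, so
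\[
\|e\|\le Cs(s+1)^2/n^4,\qquad\|e'\|\le Cn\|e\|+C(s+1)^2/n^2 .
\]
By continuation, for each $\beta\in(0,1)$ there is an $\varepsilon_0>0$ such that, for large $n$ and $0\le s\le\varepsilon_0n$, we have $t\le t^\circ$, $\|e\|\le\beta s/n^2$ and $d'\ge\kappa/2$. In particular, every $\Gamma_k'$ is positive. We show that (P1) and (P2) hold on this range if $\beta$ is small.

There is a $C_2$, independent of $\beta$, such that $s>C_2(k-1)$ implies $f_1,\ldots,f_k\ge\kappa s/(2n^2)$. For $\beta<\kappa/2$ this gives $d_1,\ldots,d_k>0$, and both properties follow. So let $s\le C_2(k-1)$, whence $\|e\|\le\beta C_2k/n^2$.

By \eqref{f}, $\E f_{k-B_i}$ grows by at least $c/n^2$ when $i$ grows by one. For $0<j<k$, the mean of $y_{k,i}$ over $j\le i<k$ thus exceeds its mean over $i<j$ by at least $ck/(2n^2)-2\|e\|>0$. By \eqref{ident}, $W_k-T_jW_k<(j/k)\Gamma_k\le\Gamma_k^+$, which is (P1).

Next, $\Gamma_k/(pk)=\E d_{k-B_{I_k}}$, where $I_k=\lfloor k\xi\rfloor$ and $\xi$ is uniform on $(0,1)$ and independent of the Bernoulli trials behind $B$. Since $I_{k+1}-I_k\in\{0,1\}$, the index $k-B_{I_k}$ does not decrease when $k$ grows by one, and its mean grows by $1-p/2$. So the contribution of $f$ to $\Gamma_k/k$ falls by at least $c/n^2$. The contribution of $e$ to $\Gamma_k$ is at most $k\|e\|$ in size and changes by at most $2\|e\|$, by \eqref{ident}. Hence
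\[
\frac{\Gamma_{k+1}}{k+1}-\frac{\Gamma_k}{k}\le-\frac c{n^2}+\frac{3\|e\|}{k}<0,
\]
which gives (P2). We fix such $\beta$ and $\varepsilon_0$.

\paragraph{Step 3: A limit problem.}
Suppose that the claim fails along a sequence $n\to\infty$, with some choices of $\tilde z$. Put $x=k/n$ and $\sigma=n(t-t^\circ)\in[-L,0]$. By \eqref{f}, \eqref{apriori} and the Arzel\`a--Ascoli theorem, along a subsequence $nf_k=\psi(x)+\kappa\sigma+o(1)$ uniformly. Here $\psi$ is positive, Lipschitz and strictly decreasing on $[0,1]$. Also $n(t_1-t^\circ)\to\sigma_0:=-\psi(0)/\kappa>-L$.

Let $F(x)=\int_0^x\psi$ and $U^0(x,\sigma)=F(x)+\kappa\sigma x$. Let $U$ solve the Lipschitz equation in $C[0,1]$
\begin{equation}\label{U}
\partial_\sigma U=bxH,\qquad H(x,\sigma)=\gamma+\min_{q\le\rho\le1}U(\rho x,\sigma)-U(x,\sigma),
\end{equation}
with $U=U^0$ for $\sigma\le-L$. There $U^0$ decreases in $x$, so it does solve \eqref{U}.

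{\em The function $U$ is concave in $x$.} To see this, use the coordinates $(x,u)\in(0,1]\times(-\infty,0]$ with $u=\sigma x$, in which the rate $bx$ becomes the constant $b$. Starting from $\tilde U^0(x,u)=F(x)+\kappa u$, define
\[
\tilde U^{i+1}(x,u)=\gamma+\int_0^\infty be^{-b\xi}\min_{q\le\rho\le1}\tilde U^i\big(\rho x,\rho(u-\xi)\big)\,d\xi .
\]
Affine substitutions, minima and averages preserve concavity, so every $\tilde U^i$ is jointly concave. Hence $U^i(x,\sigma):=\tilde U^i(x,\sigma x)$ is concave in $x$. By induction $U^i=U^0$ for $\sigma\le-L$, while for $\sigma\ge-L$
\[
U^{i+1}(x,\sigma)=e^{-bx(\sigma+L)}U^0(x,-L)+\int_{-L}^\sigma bxe^{-bx(\sigma-\sigma')}\Big(\gamma+\min_\rho U^i(\rho x,\sigma')\Big)d\sigma' .
\]
This is a Picard iteration for \eqref{U}, so $U^i\to U$ and $U$ is concave.

Consequently $H=\gamma-\Gamma^+$, where $\Gamma(x,\sigma)=U(x,\sigma)-U(qx,\sigma)$. Let $x>0$. Wherever $\Gamma\le0$,
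\begin{equation}\label{cross}
\partial_\sigma\Gamma=bx\big(H(x,\sigma)-qH(qx,\sigma)\big)\ge\kappa px>0 .
\end{equation}
Until $\Gamma(x,\cdot)$ reaches zero, $U(x,\cdot)=U^0(x,\cdot)$. Since $U\le U^0$ everywhere, up to that moment
\[
\Gamma(x,\sigma)\ge F(x)-F(qx)+\kappa\sigma px>px\big(\psi(x)+\kappa\sigma\big).
\]
So $\Gamma(x,\cdot)$ has exactly one zero $\sigma^*(x)$, at which it changes sign, and $\psi(x)+\kappa\sigma^*(x)<0$. It follows that $\sigma^*$ is negative and continuous on $(0,1]$.

Define $(\mathcal Bv)(x,\sigma)=bx\,\mathbf 1_{\{\sigma>\sigma^*(x)\}}\big(qv(qx,\sigma)-v(x,\sigma)\big)$, with value $0$ at $x=0$, and let $v$ solve
\begin{equation}\label{v}
\partial_\sigma v=bH+\mathcal Bv,\qquad v(x,-L)=\psi(x)-\kappa L .
\end{equation}
The Picard iterates are continuous on $[0,1]\times[-L,0]$, hence so is $v$. For $x=0$, and for $\sigma\le\sigma^*(x)$, we have $v=\psi(x)+\kappa\sigma$. In particular,
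\begin{equation}\label{neg}
v(x,\sigma^*(x))<0 .
\end{equation}
Both $H$ and $v-b\sigma H$ solve $\partial_\sigma\zeta=\mathcal B\zeta$, with the positive initial values $\gamma$ and $\psi$. This equation preserves strict positivity, by variation of constants. Therefore
\begin{equation}\label{pos}
H>0,\qquad v(\cdot,0)>0\qquad\text{on }[0,1].
\end{equation}

\paragraph{Step 4: Convergence.}
By \eqref{apriori}, the linear interpolations $U_n(k/n,\sigma)=W_k-W_0$ are uniformly Lipschitz in $x$. So $T_jW_k-W_0=U_n((k-pj)/n,\sigma)+O(n^{-1/2})$. By \eqref{W}, $U_n$ solves \eqref{U} up to an error $O(n^{-1/2})$. Gronwall's inequality gives $U_n\to U$ and $H_k-H(k/n,\sigma)\to0$, uniformly.

We also need convergence of the differences. Let $\omega(\sigma)=\max_k|nd_k-v(k/n,\sigma)|$. As $\partial_\sigma(nd_k)=d_k'$, we compare \eqref{d} with \eqref{v} term by term. The first term of \eqref{d} is $O(\omega)+o(1)$, by uniform continuity of $v$. The second and fifth are $O(1/n)$, and the third is $bH+o(1)$. The fourth equals $bx(nm_{k-1}-nd_k)+O(1/n)$, and it is $O(x)$.

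Fix $\varepsilon>0$, and let $x\ge\varepsilon$ and $|\sigma-\sigma^*(x)|\ge\varepsilon$. By concavity, $U(\cdot,\sigma)$ has a unique minimizer on $[qx,x]$, namely $qx$ if $\sigma>\sigma^*(x)$ and $x$ otherwise. So the optimal actions $j$ in states $k-1$ and $k-2$ satisfy $j/k\to1$ in the first case and $j/k\to0$ in the second, uniformly on this compact set. By \eqref{mb}, $nm_{k-1}$ equals $qv(qx,\sigma)$ in the first case and $v(x,\sigma)$ in the second, up to $O(\omega)+o(1)$.

For each $k$, the excluded values of $(x,\sigma)$ contribute $O(\varepsilon)$ to the time integral. Thus
\[
\omega(\sigma)\le o(1)+C\varepsilon+C\int_{-L}^\sigma\omega,
\]
with $C$ independent of $\varepsilon$. Hence $\omega\to0$ uniformly. In particular $v=\partial_xU$, so $v$ is non-increasing in $x$.

\paragraph{Step 5: Proof of the claim.}
Property (P3) follows from \eqref{pos}. For $\sigma\ge\sigma_0+\varepsilon_0/2$ we have $v(0,\sigma)\ge\kappa\varepsilon_0/2$, so $v>0$ there for all $x$ up to some $\varepsilon_1>0$. If $k\le\varepsilon_1n$ and $s\ge\varepsilon_0n$, then $d_1,\ldots,d_k>0$ for large $n$. Together with Step 2, this gives (P1) and (P2) for $k\le\varepsilon_1n$.

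Any remaining violations have a subsequence with $(k/n,\sigma)$ converging to a point $(x,\sigma)$ with $x\ge\varepsilon_1$. Suppose that actions $0<j<k$ are optimal along it, with $(k-pj)/n\to x'$. Then $x'$ minimizes $U(\cdot,\sigma)$ on $[qx,x]$. Also $y_{k,j-1}\ge0\ge y_{k,j}$, so $v(x',\sigma)=0$ and $x'$ maximizes the concave function $U(\cdot,\sigma)$. That function is thus constant on $[qx,x]$. So $\sigma=\sigma^*(x)$ and $v(x,\sigma)=0$, contrary to \eqref{neg}.

Suppose instead that $\Gamma_k=0$ along the subsequence. Then $\sigma=\sigma^*(x)$, and $\Gamma_k'/n\to\partial_\sigma\Gamma>0$ by \eqref{W} and \eqref{cross}. Moreover $v(qx,\sigma)\ge0$, since $v(\cdot,\sigma)$ is non-increasing and has integral zero over $[qx,x]$. By \eqref{neg},
\[
n\Gamma_{k+1}=n(d_{k+1}-qy_{k+1,k})\to v(x,\sigma)-qv(qx,\sigma)<0 .
\]
So (P2) is not violated either, and the claim is proved.

\paragraph{Step 6: Closing the cycle.}
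By (P3) and Lemma \ref{lem:inv}(a), $d\in\K_0$ on $[t^\circ,\tau]$. There it is optimal to maintain all defective assets, and \eqref{W} becomes $W_k'=\cL W_k+\kappa k$. Since $\osc(W(t^\circ)-w)=O(\sqrt n)$, Lemma \ref{lem:mix} gives
\[
\|d(\tau)-z\|\le C\sqrt n\,e^{-c(\tau-t^\circ)\sqrt n}\le n^{-3}
\]
for large $n$. So $\Phi$ maps the ball $\|\tilde z-z\|\le n^{-3}$ into itself. The ball contains the fixed point, and all of the above applies to the solution of the optimality equations.

Each $\Gamma_k$ is negative on $[0,t_1)$ and positive at $t^\circ$. By (P2) it has a unique zero $t_k$ in $[t_1,t^\circ)$, and $t_{k+1}>t_k$. By (P1), the control limit policy with these limits is optimal. \qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
The first statement follows from \eqref{cmp}. Let $\lambda=0$ and $\hat t>0$, so that $D(0)<0$. Apply $\Phi$ to a vector in the non-empty set $\{d:0\le d\le D(\tau)\}$. Then $-\delta\le d(0)\le D(0)<0$. We show that $d(t^\circ)\in\K_0$. Lemma \ref{lem:inv} then gives $0\le d\le D$ on $[t^\circ,\tau]$, so the set is preserved and the theorem follows.

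On $[0,t^\circ)$ put $\theta=-d^\circ/\gamma>0$, so that $\theta'=-b-\mu\theta$. Consider the inequalities
\[
H_{k,j}\ge0,\qquad Z_{k,j}:=(1+\theta)d_k+\theta H_{k,j}\ge0\qquad(0\le j<k\le n).
\]
They hold at $t=0$, where $H_k=\gamma-d_k$ and $\theta\gamma=\delta$. They hold strictly for a small positive constant vector. As $t\to t^\circ$ they define $\K_0$, so it suffices to check Nagumo's condition.

If either inequality with index $(k,j)$ is active, then $j$ is optimal in state $k-1$. With $Y=k-1-B_j$, Equation \eqref{mb} then gives
\[
Q:=\E[(k-Y)d_{Y+1}]=y_{k,j}+jp\,y_{k-1,j-1}\ge m_k\ge\min\{0,d_k\}.
\]
If $H_{k,j}=0$, then $d_k\ge0$, so $Q\ge0$ and \eqref{H} is non-negative. If $Z_{k,j}=0$, then $d_k\le0$ and $Q\ge d_k$. Substituting $\theta H_k=-(1+\theta)d_k$ in \eqref{d} and \eqref{H} gives
\[
Z_{k,j}'=(n-k)aZ_{k+1,j}+\theta a(Q-d_k)+b\big((1+\theta)(k-1)m_{k-1}+\theta\,\E[YH_Y]\big).
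\]
If $j>0$, the last term is non-negative because $m_{k-1}\ge0$. If $j=0$, then $Y=k-1$ and $m_{k-1}\ge d_{k-1}$, so it is at least $(k-1)b\min_iZ_{k-1,i}\ge0$. \qed

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}
Take $\lambda=0$, $b=\cu=1$, $\delta=q/100$ and $\cc=1+(1+a)/p$, so that $\kappa=\gamma=1$ and $t^\circ\le q/100$. We first study the equations at $a=0$. With $W_0=0$, they form the triangular, order-preserving system
\[
W_k'=k(1+MW_{k-1}-W_k).
\]
Its solutions converge, uniformly on bounded sets of initial values, to the vector given by $w_0=0$ and $w_k=1+Mw_{k-1}$. By induction and \eqref{mb}, its differences satisfy $z_1=1$ and $0\le z_k\le q$ for $k\ge2$. Hence $1-p^k\le Tw_k\le1-p^k+q^2k$.

Start from $W_k(0)=Tw_k-k\delta$, put $t_*=q/50$, and let $q\to0$. As $d(0)\le q$, Lemma \ref{lem:inv}(c) gives $W_k(t)\le k(q+t)$. Comparison with $kd^\circ$ gives $W(t^\circ)\ge0$, and therefore
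\begin{equation}\label{low}
W_k(t_*)\ge1-e^{-kq/100}\qquad\text{for all }k .
\end{equation}
For $k\le20/q$ we have $W_k(0)\ge1-e^{-qk}-qk/100\ge0$. For these $k$ and $t\le t_*$, it follows that $0\le MW_{k-1}\le TW_{k-1}=O(q)$. Integration gives, uniformly in $k\le20/q$,
\[
W_k(t_*)=\chi(qk)+o(1),\qquad\chi(\xi)=1-e^{-\xi/50}\big(e^{-\xi}+\xi/100\big).
\]
For $5/q^2\le k\le10/q^2$, binomial concentration now gives $TW_k(t_*)=\chi(q^2k)+o(1)$. As $\chi<1$ on $[5,10]$, Equation \eqref{low} shows that $TW_k<W_k$ for all these $k$. But $\chi(5)>0.94$ and $\chi(10)<0.92$. So for small $q$, one of these $k$ has $qy_{k,k-1}=TW_k-TW_{k-1}<0$. By \eqref{ident}, at time $t_*$,
\begin{equation}\label{part}
T_{k-1}W_k<T_kW_k<T_0W_k .
\end{equation}

Fix this $q$ and $k$, and put $n=k+1$. For $a\in(0,1]$ the fixed point of $\Phi$ lies in $\K_{-\delta/p}$, hence in a bounded set that does not depend on $a$ or $\tau$. Choose first $\tau>t_*$ large and then $a>0$ small. By the convergence above and continuous dependence on $a$, the fixed point is then as close to $z$ as we wish. So \eqref{part} holds for the solution of the optimality equations, with a positive margin, on an interval around $t_*$.

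Under any policy, in each period there is a probability bounded away from zero that all $n$ assets become defective and the first failure occurs in this interval. That failure is a USO in state $k$. By \eqref{regret}, every all-or-nothing policy has average cost above $g$. \qed

\end{document}
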